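# Unique Games Hardness of the Best-Fit Non-Expanding Tree Under $L_p$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an $n\times n$ distance matrix $M$ can be fitted under the $L_p$ norm by a tree metric $T$ that is *non-expanding*, meaning $T\le M$. For ultrametrics this problem can be solved exactly. Harb, Kannan and McGregor, like later authors, pass from ultrametrics to tree metrics by a reduction that loses a constant factor. We show that this step cannot be extended to non-expanding fits unless Unique Games is easy. For fixed rational $p\ge1$ and large fixed $k$, it is Unique-Games-hard to approximate the best non-expanding tree within a factor $\Omega((\log k)^{1/p})$, even on metrics with at most $k$ distinct distances. Given the recently announced proof of the Unique Games Conjecture, every constant factor is therefore NP-hard.

We also give a randomized $O((\log n\log\log n)^{1/p})$ approximation for integer matrices, with running time polynomial in $n$ and the largest entry.

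## 1 Introduction

A distance-based method for reconstructing evolutionary history starts from a matrix $M$ of dissimilarities between species and looks for an edge-weighted tree whose leaf distances are close to $M$. If all lineages evolve at the same rate, the tree should be an ultrametric. Otherwise one must allow general, or *additive*, tree metrics.

The two models have appeared to be about equally hard to approximate. Agarwala *et al.* [2] choose a pivot species, insist that all distances to it be preserved, and are left with an ultrametric problem. This costs a factor of 3 in any $L_p$ norm. Harb, Kannan and McGregor [1] give an $O(\min\{n,k\log n\}^{1/p})$ approximation for ultrametrics, where $k$ counts the distinct input distances. Their algorithms respect entrywise lower bounds. They therefore cover non-contracting fits, $T\ge M$, and can be combined with the pivot reduction to produce additive trees.

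We ask whether this route extends to the opposite constraint, $T\le M$. The ultrametric problem is now as easy as it could be. Assign to each pair $i,j$ the minimum, over paths from $i$ to $j$, of the largest entry on the path. The result is the *subdominant* ultrametric [3], the entrywise largest ultrametric below $M$, and it is optimal for every $p$. A constant-loss reduction would thus give a constant approximation for non-expanding trees. We show that such an approximation is Unique-Games-hard.

### 1.1 Our Results

Let $p\ge 1$ be a fixed rational number.

- For large fixed $k$, approximating the best non-expanding tree within a factor $\Omega((\log k)^{1/p})$ is Unique-Games-hard (Theorem 2). This holds for metrics with at most $k$ distinct distances, all of them integers bounded by a constant. It holds even if the output may exceed each entry of $M$ by 1.
- For integer matrices, an expected factor $O((\log n\log\log n)^{1/p})$ is achievable in time polynomial in $n$ and the largest entry (Theorem 3).

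A proof of Khot's Unique Games Conjecture [4] is given in the preprint [5]. With it, "Unique-Games-hard" may be read as "NP-hard". Our lower bound concerns non-expanding fits only, and makes no claim about unconstrained or non-contracting fits.

The hardness comes from the edges at the leaves. Moving one leaf toward the root relaxes all of its upper bounds at once, at every level of the tree. We use this to encode a labeling problem on hypergraphs, and we construct a logarithmic integrality gap for that problem.

### 1.2 Related Work

Ma *et al.* [6] gave an $O(n^{1/p})$ approximation for non-contracting ultrametrics. For unconstrained fits, Ailon and Charikar [7] obtained a factor $O((\log n\log\log n)^{1/p})$. Cohen-Addad *et al.* [8] obtained a constant for $p=1$, where the problem is APX-hard. They also point out that the pivot reduction can increase $k$, so the $k$-dependent bound of [1] does not carry over directly to trees. Kipouridis [9] gave a constant-loss reduction from trees to ultrametrics for $L_0$. Non-expanding trees are familiar from Gromov's tree approximation [10], but we know of no earlier superconstant hardness or polylogarithmic approximation for the best such tree under $L_p$ with $p<\infty$.

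We turn an integrality gap into hardness using a theorem of Ene, Vondrák and Wu [11]. Gap instances whose variables are multisets of labels are standard; see [12]. The stopping problem in Section 3.1 was suggested by the logarithmic lower bound of Cohen *et al.* [13] for differentially private threshold monitoring. Our stability requirement is different, and we give a separate proof.

## 2 Preliminaries

The input $M$ is symmetric, with zero diagonal and positive integer entries elsewhere. A *tree metric* $T$ gives the distances between the labeled leaves of a tree with non-negative edge lengths. We minimize
$$\|T,M\|_p=\Big(\sum_{i<j}|T[i,j]-M[i,j]|^p\Big)^{1/p}$$
over tree metrics with $T\le M$, and write OPT for the minimum.

For a leaf $r$, let $\Gamma_r(x,y)=T[r,x]+T[r,y]-T[x,y]$. This is twice the depth of the lowest common ancestor of $x$ and $y$ when the tree is rooted at $r$. Hence
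$$\Gamma_r(x,y)\ge\min\{\Gamma_r(x,v),\Gamma_r(v,y)\}\quad\text{for all }x,y,v.\tag{1}$$

**Relationship to Constraint Satisfaction.** Fix $d$ and let $A=\{0,\dots,8\}^d$ be a set of *labels*. An instance of *Prefix Labeling* consists of variables and constraints with positive rational weights. There are two kinds of constraint:

- a *pin* requires a given variable to receive a given label;
- an *agreement of level $l$*, for $1\le l\le d$, requires a set of at most $|A|$ variables to receive labels with the same first $l$ symbols.

The goal is to minimize the weight of the violated constraints. Equality of two variables is an agreement of level $d$.

The *basic LP relaxation* chooses a distribution over labels for each variable. For each constraint it chooses a joint distribution with those marginals, and it pays the weight of the constraint times the probability of violation. We use the following result, in the form stated in [12, Theorem 1].

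**Theorem 1 ([11]).** *Consider a fixed finite set of constraint types over a fixed finite domain, including binary equality. It is Unique-Games-hard to approximate the minimum violated weight within any factor smaller than the integrality gap of the basic LP.*

## 3 Main Results

**Theorem 2.** *Fix a rational $p\ge1$, an integer $m$, and $\alpha\ge1$ with $\alpha^p<m/16$. It is Unique-Games-hard to find a tree metric $T\le M$ with $\|T,M\|_p\le\alpha\,\mathrm{OPT}$. This holds when $M$ is a metric with at most $2\cdot5^m+3$ distinct distances, all bounded in terms of $p$ and $m$. It also holds if the output need only satisfy $T[i,j]\le M[i,j]+1$ for all $i,j$.*

We first construct a gap instance for Prefix Labeling, and then reduce Prefix Labeling to tree fitting.

### 3.1 The Integrality Gap

**Lemma 1.** *For $m\ge2$ and $d=2\cdot5^m$, the basic LP for Prefix Labeling has integrality gap at least $m/2$.*

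*Proof.* The variables are the multisets of $m$ labels. There are two families of *rigid* constraints, each constraint having weight 1.

- The multiset consisting of $m$ copies of $a$ is pinned to $a$.
- Two multisets that have the same multiset of length-$l$ prefixes are joined by an agreement of level $l$.

To define the remaining constraints, draw $a$ uniformly from $\{1,\dots,8\}^d$. For an integer $t\ge1$, let $a^{(t)}$ be $a$ with all symbols in positions $t,t+1,\dots$ replaced by 0. Thus $a^{(t)}=a$ for $t>d$.

Independently of $a$, draw times $0=t_0<t_1<\dots<t_m$ with independent geometric increments:
$$\Pr[t_i-t_{i-1}>x]=q_i^{\,x}\quad(x=0,1,\dots),\qquad q_i=1-5^{\,i-m}.$$
Here $0^0=1$. Let $S$ be the multiset $\{a^{(t_1)},\dots,a^{(t_{m-1})}\}$. For each possible value of $S$, add a *soft* constraint: an agreement of level $d$ on the variables $S+b$, $b\in A$, with weight equal to the probability of $S$.

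In the LP, give each variable the distribution of a uniformly random element of its multiset. The rigid constraints then cost nothing. For a soft constraint, with probability $1-1/m$ give all its variables the same random element of $S$, and otherwise give $S+b$ the label $b$. The LP value is therefore at most $1/m$.

A labeling that violates a rigid constraint costs at least 1. So let $\varphi$ be a labeling that satisfies all rigid constraints. It suffices to show that $\varphi$ satisfies the random soft constraint with probability at most $1/2$.

For a multiset $J$ of at most $m$ times, let $\mu(J)$ consist of the labels $a^{(t)}$, $t\in J$, together with $m-|J|$ copies of $a$. Let $\tau(J)$ be the first position in which $\varphi(\mu(J))$ differs from $a$, or $\infty$ if there is none. The rigid agreements make $\tau$ a stopping rule:

$$\text{if }\tau(J)<\infty\text{ and }J,J'\text{ have the same elements}\le\tau(J),\text{ then }\tau(J')=\tau(J).\tag{2}$$

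Elements are counted with multiplicity here. The pins give $\tau(\emptyset)=\infty$, so (2) implies $\tau(J)\ge\min J$.

Write $J_i=\{t_1,\dots,t_i\}$. For $1\le i\le m-1$ define
$$\sigma_i=\min_{j\ge1}\tau(J_{i-1}+j).$$
This is the earliest stop that one additional time can cause. It is determined by $a,t_1,\dots,t_{i-1}$. Consider the events
$$X_i:\ t_i\le\sigma_i<t_{i+1},\qquad\qquad Y_i:\ \sigma_i<t_i .$$
Let $Z$ be the event that, for some $i\le m-1$, $X_i$ occurs and none of $Y_1,\dots,Y_{i-1}$ occurs.

**Claim 1:** If the soft constraint is satisfied and $\tau(J_{m-1}+1)\le t_{m-1}$, then $Z$ occurs.

Put $\tau^*=\tau(J_{m-1})$. Since the soft constraint is satisfied, $\tau(J_{m-1}+j)=\tau^*$ for every $j$. Hence $t_1\le\tau^*\le t_{m-1}$, and we can choose $i\le m-1$ with $t_i\le\tau^*<t_{i+1}$. By (2), $\tau(J_i)=\tau^*$, and so $\sigma_i\le\tau^*<t_{i+1}$.

Suppose that $\sigma_h<t_h$ for some $h\le i$, and let $j$ attain the minimum defining $\sigma_h$. The multisets $J_{h-1}+j$ and $J_{m-1}+j$ have the same elements up to $\sigma_h$. By (2),
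$$\tau(J_{m-1}+j)=\sigma_h<t_h\le\tau^*,$$
a contradiction. So none of $Y_1,\dots,Y_i$ occurs, and $X_i$ does.

**Claim 2:** $\Pr[Z]\le1/4$.

Condition on $a,t_1,\dots,t_{i-1}$. This determines $Y_1,\dots,Y_{i-1}$ and $x=\sigma_i-t_{i-1}$. If $x\le0$ or $x=\infty$, then $X_i$ is impossible. Otherwise its conditional probability is
$$\sum_{y=1}^{x}(1-q_i)\,q_i^{\,y-1}q_{i+1}^{\,x-y}=\frac{1-q_i}{q_i-q_{i+1}}\,\big(q_i^{\,x}-q_{i+1}^{\,x}\big)\le\frac{q_i^{\,x}}4,$$
while that of $Y_i$ is $q_i^{\,x}$. Therefore
$$\Pr[Z]\le\frac14\sum_i\Pr[Y_i\text{ occurs and none of }Y_1,\dots,Y_{i-1}\text{ does}]\le\frac14 .$$

**Claim 3:** $\Pr[\tau(J_{m-1}+1)>t_{m-1}]\le1/4$.

We have $\mathbb E\,t_{m-1}<5^m/4=d/8$, so $t_{m-1}>d$ with probability at most $1/8$. Now fix times with $t_{m-1}\le d$. The multiset $J_{m-1}+1$ has $m$ elements, so $\mu(J_{m-1}+1)$ does not depend on the symbol of $a$ in position $t_{m-1}$. The label that $\varphi$ gives it matches that symbol with probability at most $1/8$.

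Together, the three claims show that the soft constraint is satisfied with probability at most $1/2$. ∎

### 3.2 The Reduction

**Lemma 2.** *Fix $d$ and rationals $p,\xi\ge1$. Suppose that a polynomial time algorithm, given a metric $M$ with at most $d+3$ distinct distances, finds a tree metric $T\le M+1$ with $\|T,M\|_p^p\le\xi\,\mathrm{OPT}^p$. Then Prefix Labeling has a polynomial time $8\xi$-approximation. The algorithm is called only on matrices whose entries are bounded in terms of $p$ and $d$.*

*Proof.* Given an upper bound $B>0$ on the optimal labeling cost, we will find a labeling of cost at most $4\xi B$. This suffices. Let $w_{\min}$ be the least weight, try all powers of two between $w_{\min}/(16\xi)$ and twice the total weight, and keep the best result. If the optimum is zero, the smallest guess gives cost below $w_{\min}$, and hence zero.

Let $E$ be the set of constraints, with weights $w_e$ and levels $l(e)$. A pin of $u$ to $a$ is regarded as having level $d$ and two *members*, $u$ and $a$. The members of an agreement are its variables. Put
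$$K=\lceil24p\rceil,\qquad H_0=0,\qquad H_l=K^l\ \ (1\le l\le d),\qquad D=2H_d .$$
Scale the weights and $B$ together so that $B=|E|\lceil H_d^p\rceil$, and then cap each weight at $5\xi B$. A labeling of capped cost at most $4\xi B$ violates no constraint whose weight was reduced. We may therefore work with the capped weights.

The points of $M$ are divided into *clouds*. Let $\omega=\lceil3\xi B\rceil$ and $c_0=\lceil2|A|(2D)^p\rceil$.

- Each variable has a cloud of $\omega$ points.
- Each constraint $e$ has a cloud of $n_e=\lceil w_e/H_{l(e)}^p\rceil$ points.
- Each label has a cloud of $s=c_0L\omega$ points, where $L$ is the total size of the variable and constraint clouds.
- There is a root cloud of $W=c_0Ls$ points.

Two root points are at distance 2, and a root point is at distance $D+1$ from every non-root point. For distinct non-root points set $M[x,y]=2D-\gamma(x,y)$, where:

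- $\gamma(x,y)=H_l$ if $x,y$ lie in clouds of labels whose longest common prefix has length $l$, so that $l=d$ within one label cloud;
- $\gamma(x,y)=H_{l(e)}$ if one point lies in the cloud of $e$ and the other in the cloud of a member of $e$;
- $\gamma(x,y)=0$ otherwise.

The matrix has polynomial size and at most $d+3$ distinct distances. Distances between non-root points lie in $[3D/2,2D]$, from which it follows that $M$ is a metric.

**Claim 1:** $\mathrm{OPT}^p\le3WB$.

Take a labeling of cost at most $B$. Build the trie of $A$, placing the prefixes of length $l$ at distance $H_l/2$ from its root $o$. Join the root points to $o$ by unit edges.

Attach each point of a label or variable cloud to the trie leaf of the corresponding label, at distance $D$ from $o$. Attach the points of a constraint $e$ to the trie leaf of any one of its members. Place them at distance $D$ from $o$ if $e$ is satisfied, and at distance $D-H_{l(e)}$ if it is violated.

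This tree is non-expanding. The only pairs that need checking join a constraint $e$ to one of its members. If $e$ is satisfied, their paths from $o$ share length at least $H_{l(e)}/2$. If $e$ is violated, their distances from $o$ sum to $2D-H_{l(e)}$.

Pairs of label points are fitted exactly. Pairs that involve a root point contribute
$$W\sum_{e\text{ violated}}n_eH_{l(e)}^p\le W\big(B+|E|H_d^p\big)\le2WB .$$
There are at most $L(L+|A|s)\le2|A|Ls$ other pairs, each with error at most $2D$. They contribute at most $W\le WB$. This proves the claim.

Now let $T$ be the tree returned by the algorithm, so that $\|T,M\|_p^p\le3\xi WB$. We choose one representative from each cloud. Call the root representative $r$, and denote each other representative by the name of its cloud. Put $z_x=M[r,x]-T[r,x]$, and let $|x|$ be the size of the cloud of $x$. For independent uniform choices, the quantity
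$$\sum_{x\ne r}|x|\,|z_x|^p+\frac{s^2}{W}\sum_{\{a,b\}\subseteq A,\ a\ne b}\big|M[a,b]-T[a,b]\big|^p\tag{3}$$
has expectation at most $\|T,M\|_p^p/W$. So some choice makes (3) at most $3\xi B$.

We can try every choice for the constantly many root and label clouds, each time taking a point of least $|z_x|$ from every other cloud. We may thus assume that (3) is at most $3\xi B$. Since $s^2/W=\omega$ and $s\ge\omega\ge3\xi B$, we have $|z_x|\le1$ for every variable and label $x$, and $|M[a,b]-T[a,b]|\le1$ for all labels $a\ne b$.

Let $G=\Gamma_r-2$, which also satisfies (1). For distinct non-root representatives,
$$G(x,y)=\gamma(x,y)-z_x-z_y+M[x,y]-T[x,y].$$
It follows that
$$G(a,b)\le\gamma(a,b)+3\ \text{ for labels }a\ne b,\qquad G(e,u)\ge H_{l(e)}-z_e-2\ \text{ for members }u\text{ of }e.\tag{4}$$
Give each variable $u$ the lexicographically first label $a$ that maximizes $G(u,a)$.

**Claim 2:** A constraint $e$ of level $l$ with $z_e<H_l-H_{l-1}-5$ is satisfied.

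Put $\theta=H_{l-1}+3$. By (4) and (1), any two members $u,v$ of $e$ have $G(u,v)>\theta$. Also by (4), labels $a,b$ with $G(a,b)>\theta$ share their first $l$ symbols.

Suppose $e$ pins $u$ to $a$, and $u$ receives the label $b$. Then $G(u,b)\ge G(u,a)>\theta$, so $G(a,b)>\theta$. Since $l=d$, this gives $b=a$.

Suppose $e$ is an agreement, with members $u$ and $v$. If $G(u,a)\le\theta$ for every label $a$, then (1) forces $G(v,a)=G(u,a)$ for every $a$, and $u,v$ receive the same label. The same holds with $u$ and $v$ exchanged. In the remaining case, their labels $a,b$ satisfy
$$G(a,b)\ge\min\{G(a,u),G(u,v),G(v,b)\}>\theta .$$
This proves the claim.

A violated constraint therefore has $z_e\ge(1-6/K)H_{l(e)}$, and so
$$n_ez_e^p\ge(1-6p/K)\,w_e\ge\tfrac34w_e .$$
Since (3) is at most $3\xi B$, the violated weight is at most $4\xi B$. ∎

*Proof of Theorem 2.* Take $d=2\cdot5^m$ and a rational $\xi$ with $\alpha^p\le\xi<m/16$. By Lemma 2, an $\alpha$-approximation gives an approximation for Prefix Labeling with factor $8\xi<m/2$. By Lemma 1 and Theorem 1, achieving that factor is Unique-Games-hard. ∎

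## 4 An Algorithm for Non-Expanding Trees

We now show that a polylogarithmic factor is attainable. Unlike the pivot reduction, the algorithm lets the distances to the pivot shrink, and uses a linear program to decide by how much.

**Theorem 3.** *For fixed rational $p\ge1$, a randomized algorithm finds a tree metric $T\le M$ with $\mathbb E\|T,M\|_p=O((\log n\log\log n)^{1/p})\,\mathrm{OPT}$. Its running time is polynomial in $n$ and the largest entry of $M$.*

The rounding uses Seymour's region growing [14], which was applied to tree fitting in [7]. We need a version with exponentially distributed radii, in the style of [15, 16], and include its proof for completeness.

**Lemma 3.** *Given pseudometrics $x^0\le x^1\le\dots\le x^N$ on $n$ points, one can sample partitions $P_0,\dots,P_N$ in polynomial time with the following properties. Each part of $P_l$ has $x^l$-diameter at most $1/2$, and $P_l$ never separates points at $x^l$-distance zero. For every point $v$ and every $\varepsilon>0$,*
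$$\Pr[\text{for some }l,\ P_l\text{ splits }B_l(v,\varepsilon)]\le\beta\varepsilon,$$
*where $B_l$ denotes a closed ball in $x^l$ and $1\le\beta=O(\log n\log\log n)$.*

*Proof.* Start with one cluster and process $l=0,1,\dots,N$. At level $l$, repeat the following step while some cluster $Q$ has diameter above $1/2$, and then record the clusters as $P_l$.

The cluster $Q$ contains two points whose balls of radius $1/4$ are disjoint. For one of them, $u$, the function $\psi(r)=\ln(|Q|/|Q\cap B_l(u,r)|)$ lies in $[\ln2,\ln n]$ throughout $[0,1/4]$. Divide this range into $1+\lceil\log_2\log_2n\rceil$ intervals of equal width $w$. One of them, $[r_0,r_1]$, has $\psi(r_0)\le2\psi(r_1)$. Put $\psi_0=\psi(r_0)$ and $\lambda=2\psi_0/w$. Draw $R\in[r_0,r_1]$ with density proportional to $e^{-\lambda R}$, and split $Q\cap B_l(u,R)$ from $Q$.

There are fewer than $n$ steps, and the first two properties are immediate. Consider the steps that act on the cluster of $v$. For such a step put $\rho=x^l(u,v)$, and call the step *bad* if $|R-\rho|\le\varepsilon$. Since the pseudometrics increase with $l$, no ball $B_l(v,\varepsilon)$ is split by $P_l$ unless some step is bad.

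Let $\kappa=e^{-\psi_0}\le1/2$. The density of $R$ is decreasing, and at $r\in[r_0,r_1]$ it equals $\lambda(\Pr[R\ge r]+\kappa^2/(1-\kappa^2))$. Using $\psi_0\kappa\le1$, we obtain, conditionally on the earlier steps,
$$\Pr[\text{bad}]\le\frac{4\varepsilon}{w}\big(\psi_0\Pr[R\ge\rho-\varepsilon]+2\kappa\big).$$
The step reduces the logarithm of the size of $v$'s cluster by at least $\kappa$. If $R\ge\rho-\varepsilon$ and the step is not bad, it reduces it by at least $\psi_0/2$. So over the steps up to and including the first bad one, the values $\psi_0\mathbf 1[R\ge\rho-\varepsilon]+2\kappa$ sum to at most $5\ln n$. Hence $\beta=20\ln n/w$ suffices. ∎

*Proof of Theorem 3.* A tree metric lies below $M$ exactly when it lies below the shortest-path metric of $M$. Replacing $M$ by that metric adds at most 1 to the approximation factor. If the result is a tree metric, output it. Otherwise it violates the four-point condition by at least 1, so $\mathrm{OPT}\ge1/2$. After multiplying by $2n^2$, we may assume that $M$ is an integer metric with $\mathrm{OPT}\ge n^2$. Let $\Delta$ be its largest entry.

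Call $h\in\mathbb R^n$ *Lipschitz* if $|h_i-h_j|\le M[i,j]$ for all $i,j$. For such $h$ and $i\ne j$, put
$$c_{ij}(h)=h_i+h_j-M[i,j].$$
Let $C_{ij}(h)$ be the maximum, over paths from $i$ to $j$, of the least value of $c(h)$ on the path. Then $C(h)$ satisfies the inequality in (1) on distinct points, and $c_{ij}(h)\le C_{ij}(h)\le2\min\{h_i,h_j\}$. So, up to a common shift of depths, there is a rooted tree with leaf $i$ at depth $h_i$ and the lowest common ancestor of $i,j$ at depth $C_{ij}(h)/2$. Its metric
$$T_h[i,j]=h_i+h_j-C_{ij}(h)$$
is non-expanding.

We try every pivot $a$ and keep the best tree. Write $b_i=M[a,i]$; then $T_b$ is Gromov's tree [10]. For Lipschitz $h$ with $0\le h\le b$, define
$$\Phi(h)=n\sum_i(b_i-h_i)^p+\sum_{i<j}\big(C_{ij}(h)-c_{ij}(b)\big)_+^p .$$

**Claim 1:** $\|T_h,M\|_p^p\le3^p\Phi(h)$. Moreover, for some pivot, some integer $h$ has $\Phi(h)=O(2^p)\,\mathrm{OPT}^p$.

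The first statement follows from
$$0\le M[i,j]-T_h[i,j]=(b_i-h_i)+(b_j-h_j)+C_{ij}(h)-c_{ij}(b).$$
For the second, take an optimal $T$ and a pivot $a$ with $\sum_i(M[a,i]-T[a,i])^p\le2\,\mathrm{OPT}^p/n$. The vector $h_i=\lfloor T[a,i]\rfloor$ is Lipschitz. The first term of $\Phi(h)$ is at most $2^p(2\,\mathrm{OPT}^p+n^2)$. Since $c_{ij}(h)\le\Gamma_a(i,j)$ for all pairs, (1) gives
$$C_{ij}(h)\le\Gamma_a(i,j)\le c_{ij}(b)+M[i,j]-T[i,j].$$
So the second term is at most $\mathrm{OPT}^p$, which proves the claim.

We relax the minimization of $\Phi$ over integer vectors. The variable $y_i(t)$ stands for the event $h_i\le t$. It is non-decreasing in the integer $t$, equal to 0 for $t<0$, and equal to 1 for $t\ge b_i$. The variable $x^l_{ij}$ stands for the event $C_{ij}(h)\le l$. We require $x^0\le\dots\le x^{2\Delta}\le1$ to be pseudometrics, and impose
$$y_i(t)\le y_j(t+M[i,j]),\qquad x^l_{ij}\le y_i(s)+y_j(t)\ \text{ whenever }s+t+1\ge l+M[i,j],$$
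for $s,t\in\{-1,\dots,\Delta\}$. The last constraint is valid because $h_i>s$ and $h_j>t$ imply $c_{ij}(h)>l$. With $\delta(u)=(u+1)^p-u^p$, the objective is
$$n\sum_i\sum_{t=0}^{b_i-1}\delta(b_i-1-t)\,y_i(t)+\sum_{i<j}\ \sum_{l=c_{ij}(b)}^{2\Delta}\delta(l-c_{ij}(b))\,(1-x^l_{ij}).\tag{5}$$
On the solution given by an integer $h$, this equals $\Phi(h)$. If $p$ is not an integer, we solve the LP with rational coefficients that are within a factor of 2 of these.

Given an LP solution and $\varepsilon\in(0,1]$, let $h^\varepsilon_i=\min\{t:y_i(t)\ge\varepsilon\}$. Each $h^\varepsilon$ is Lipschitz, lies between 0 and $b$, and is non-decreasing in $\varepsilon$. Taking $s=h_i^\varepsilon-1$ and $t=h_j^\varepsilon-1$ in the constraints gives
$$c_{ij}(h^\varepsilon)>l\ \Longrightarrow\ x^l_{ij}<2\varepsilon.\tag{6}$$
We round as in Fig. 1.

> **Algorithm** *Lower-Depths*$(M,b,x,y)$
> 1. Sample $P_0,\dots,P_{2\Delta}$ using Lemma 3.
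> 2. For each $l$ and each ordered pair $(i,j)$ separated by $P_l$, set $\varepsilon=x^l_{ij}/2$ and $u_{ijl}=h_i^\varepsilon+(l-c_{ij}(h^\varepsilon))/2$.
> 3. For each $v$, set $h_v=\min\{b_v,\ \min_{i,j,l}(u_{ijl}+M[i,v])\}$.
> 4. Return $T_h$.
>
> **Fig. 1.** Rounding the linear program

By (6), $c_{ij}(h^\varepsilon)\le l$ in step 2. Together with the Lipschitz property of $h^\varepsilon$, this gives
$$u_{ijl}\ge h_i^\varepsilon,\qquad 2u_{ijl}\ge l,\qquad u_{ijl}+u_{jil}=l+M[i,j].\tag{7}$$
The vector $h$ is a minimum of Lipschitz vectors, so it is Lipschitz, and $0\le h\le b$.

**Claim 2:** $\mathbb E\,\Phi(h)$ is at most $4\beta$ times the value of (5).

By (7), every pair separated by $P_l$ has $c_{ij}(h)\le l$. Hence $C_{ij}(h)>l$ implies that $i,j$ share a part of $P_l$, so that $1-x^l_{ij}\ge1/2$. The second term of $\Phi(h)$ is thus at most twice the second term of (5).

For the first term, suppose that $h_v<h_v^\eta$ for some $\eta\in(0,1]$. Then $u_{ijl}+M[i,v]<h_v^\eta$ for some triple from step 2. With $\varepsilon=x^l_{ij}/2$, we have
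$$h_v^\varepsilon\le h_i^\varepsilon+M[i,v]<h_v^\eta .$$
Therefore $\varepsilon<\eta$, that is, $x^l_{ij}<2\eta$. If $i\ne v$, then also
$$c_{iv}(h^\eta)\ge2\big(h_v^\eta-M[i,v]\big)>2u_{ijl}\ge l,$$
so $x^l_{iv}<2\eta$ by (6). In either case $i$ and $j$ lie in $B_l(v,4\eta)$, which is therefore split by $P_l$. By Lemma 3, $\Pr[h_v<h_v^\eta]\le4\beta\eta$.

If $\eta>y_v(t)$, then $h_v^\eta\ge t+1$. Letting $\eta$ decrease to $y_v(t)$ gives
$$\Pr\big[\lfloor h_v\rfloor\le t\big]\le4\beta\,y_v(t),$$
and this bound is trivial when $y_v(t)=1$. Summing with the coefficients in (5) proves the claim.

The two claims give $\mathbb E\|T_h,M\|_p^p=O(6^p\beta)\,\mathrm{OPT}^p$ for the right pivot. Jensen's inequality completes the proof. ∎

## 5 Conclusions and Further Work

Forbidding distances to expand separates the two tree models. The best ultrametric can be computed exactly, while the best additive tree is Unique-Games-hard to approximate within any constant. So the passage from ultrametrics to trees used in [1] cannot be extended to this setting with constant loss, unless Unique Games is easy. A polylogarithmic factor remains achievable for polynomially bounded entries.

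Our lower bound grows with $k$ and our upper bound with $n$, and we have not shown either to be tight. We also leave open whether some single value of $k$ makes every constant factor NP-hard.
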